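# When can penalized regression adjustments in randomized experiments do without sample splitting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experimenters often fit a single penalized regression of the outcome on treatment and covariates, and then proceed as if the adjustment had been fixed in advance. We characterize when this is harmless. Suppose that treatment is assigned by independent coin flips and has a constant effect. Suppose also that the errors are i.i.d. with a positive density, finite variance and finite Fisher information, and that the signal and the fit are bounded in mean square. Then a penalized least-squares adjustment is asymptotically equivalent to one that is independent of the assignments if and only if it does not overfit, meaning that its empirical covariance with the errors vanishes. The covariates, their number and the penalty are arbitrary, and no rate is required. Provided no residual dominates, the usual t-statistic is then asymptotically standard Gaussian; for convex penalties, it is so only then. With heterogeneous effects and a separate linear model in each arm, consistency of the in-sample and out-of-sample risks suffices for oracle performance whenever the features and errors are symmetric. For bounded i.i.d. features, symmetry is necessary for this guarantee.

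## 1 Introduction

Covariate adjustment makes a randomized experiment more precise, and its large-sample theory is well understood for a short, prespecified list of covariates [19]. Matters are less clear when the data also choose the adjustment. Standard errors that ignore model selection can be badly wrong [11, 16], so the usual advice is to fit and evaluate the adjustment on different observations [9, 18, 26].

Most guarantees for adjustments fitted on the full sample require them to be simple. For the lasso with $k$ relevant covariates out of $p$, the standard condition is $k \ll \sqrt n/\log p$ [2, 5]. General learners are handled through Donsker-type entropy conditions [13, 20] or leave-one-out stability of order $o(n^{-1/2})$ [8]. Larger models are allowed for ordinary least squares without selection [7, 17].

Wager, Du, Taylor and Tibshirani [26] found a remarkable exception. With Gaussian features and errors, every centered, risk-consistent linear adjustment is efficient, however slowly it converges. For the lasso, this relaxes the sparsity requirement to $k \ll n/\log p$. Their proof uses the independence of the sample mean and the centered data, a property that characterizes the Gaussian law, and for other designs they turn to cross-estimation. Related work on convex penalties with Gaussian designs [1, 15] reaches similar sparsity levels, and [1] identifies degrees of freedom as the governing quantity. This leaves open how much of the phenomenon is due to Gaussianity and how much to randomization.

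We answer this question for penalized least squares with an arbitrary penalty. This class includes the lasso, best subset selection, and global least-squares fits over trees or neural networks. With a constant treatment effect, smooth errors and bounded fits, the design plays no role. The adjustment behaves as if prespecified exactly when it does not overfit (Theorem 2). For example, best subset selection of $k$ covariates is harmless whenever $k\log(ep/k) = o(n)$, for every design matrix and without a correct model.

When the two arms have unrelated slopes, the relevant property of the Gaussian law turns out to be its symmetry. For penalized fits that are consistent both in and out of sample, the limit theorem of [26] extends to all centrally symmetric designs with second moments and smooth symmetric errors (Theorem 5). It can fail for i.i.d. features drawn from any bounded asymmetric law (Proposition 6). Some restriction on heterogeneity or on the design is thus the price of dropping rate conditions; the ultra-sparse theory of [5] allows general heterogeneity.

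Our proofs do not control an empirical process uniformly, which would be impossible here. They show instead that the optimal value of a least-squares problem has little curvature in a randomized direction. Section 3 treats constant effects and Section 4 treats heterogeneous effects. Proofs are in the appendix.

## 2 Setting and notation

We condition on the covariates $X_1,\dots,X_n$, which may take values in any space. Assignments $W_i$ are i.i.d. Bernoulli with a fixed probability $\pi\in(0,1)$, and we set $A_i = W_i-\pi$. Until Section 4, the treatment effect $\tau$ is constant:

$$Y = y + \tau A,\qquad y = \mu+\varepsilon,\qquad \varepsilon \text{ independent of } W. \tag{1}$$

The vector $\mu\in\mathbb R^n$ is an arbitrary function of the covariates. This model includes the null hypothesis of no effect. We write $|\cdot|$ for the Euclidean norm and $\|f\|_n=|f|/\sqrt n$. Unless stated otherwise, the errors satisfy the following condition.

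**(N)** The $\varepsilon_i$ are i.i.d. from a fixed law with mean zero, variance $\sigma^2<\infty$, and a positive, absolutely continuous density $q$. The scores $\xi_i=-q'(\varepsilon_i)/q(\varepsilon_i)$ satisfy $I=\mathbb E\,\xi_i^2<\infty$.

An adjustment is a vector $f\in\mathbb R^n$ of fitted values. Its treatment effect estimate and its penalized criterion are

$$\hat\tau(f)=\frac{\langle A,Y-f\rangle}{|A|^2},\qquad \mathcal C(f)=\tfrac12|Y-f-\hat\tau(f)A|^2+\operatorname{pen}(f).$$

The penalty $\operatorname{pen}:\mathbb R^n\to[0,\infty]$ may depend on $n$ and the covariates, but not on $W$ or $Y$. Infinite values encode a function class. We take it to be lower semicontinuous; passing to its lower semicontinuous envelope preserves minimizers and near-minimizers. With an unpenalized intercept, regressing on $A$ is the same as regressing on $W$.

A data-dependent choice $\hat f$ is a *near-minimizer* if $\mathcal C(\hat f)-\inf\mathcal C=O_P(1)$. It is an *exact minimizer* if it attains the infimum, with ties broken using only $\mathcal C$ and $W$. We write

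$$\hat\tau=\hat\tau(\hat f),\qquad \hat r=Y-\hat f-\hat\tau A,\qquad T=\frac{|A|(\hat\tau-\tau)}{\|\hat r\|_n}.$$

Thus $T$ is the t-statistic that ignores how $\hat f$ was chosen. We will repeatedly use the decomposition

$$\mathcal C(f)=Q(f)-\tfrac12Z(f)^2, \tag{2}$$

where, with $v=A/|A|$,

$$Q(f)=\tfrac12|y-f|^2+\operatorname{pen}(f),\qquad Z(f)=\langle v,y-f\rangle=|A|(\hat\tau(f)-\tau).$$

The function $Q$ does not involve the assignments. Its minimizer is the fit that Rosenbaum's randomization test [22] would use at the true value of $\tau$. The second term in (2) is the source of difficulty, because it rewards adjustments that make the estimation error large.

## 3 Regression adjustments with arbitrary designs

Our first result is a finite-sample bound. It allows dependent and heteroskedastic errors.

**Theorem 1.** *In place of (N), suppose that the vector $\varepsilon$ has a density with an integrable weak gradient, and let $\xi$ be the negative gradient of the log-density at $\varepsilon$. Let $K$ be a nonrandom compact subset of a ball of radius $M\sqrt n$, on which the penalty is not identically infinite. Suppose that, for some $\omega\in(0,1/2]$,*

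$$\mathbb E\max_{f\in K}\langle\xi,f\rangle\le\omega n. \tag{3}$$

*Let $\tilde f$ be the almost surely unique minimizer of $Q$ over $K$, and put $\Lambda(f)=\mathcal C(f)-\min_K\mathcal C$. There is a constant $c_0=c_0(M,\pi)$ with the following property. If $\delta\in(0,1)$ and $\gamma=c_0\,\omega\log(1/\omega)/\delta^2\le1$, then with probability at least $1-\delta$,*

$$\big(Z(f)-Z(\tilde f)\big)^2+\|f-\tilde f\|_n^2\le\gamma\big(1+\Lambda(f)+Z(\tilde f)^2\big)\quad\text{for all } f\in K.$$

The bound is useful as soon as $\omega\to0$, a condition of Glivenko–Cantelli rather than Donsker type. Consider $K=[-a,a]^n$ with $a\to0$ slowly. As $f$ ranges over $K$, the estimate $\hat\tau(f)$ moves by order $a\sqrt n$ standard errors. Under (N), however, we may take $\omega=O(a)$. The adjustments within a constant of the best criterion value therefore agree to within $o_P(1)$ standard errors.

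### 3.1 A necessary and sufficient condition

The set $K$ can be replaced by a condition on the fit itself. We say that $\hat f$ *does not overfit* if

$$\frac1n\sum_{i=1}^n\varepsilon_i\hat f_i\to_p0. \tag{4}$$

This is the empirical form of Efron's covariance penalty [10]. Informally, it says that the fit uses $o(n)$ degrees of freedom, including those spent on model search.

We say that $\hat f$ is *asymptotically prespecified* if there is a function $\tilde f$ of $y$ alone such that

$$\|\hat f-\tilde f\|_n\to_p0\qquad\text{and}\qquad\sqrt n\,\big(\hat\tau(\hat f)-\hat\tau(\tilde f)\big)\to_p0.$$

Such an $\tilde f$ is independent of the assignments. We use two regularity conditions.

**(B)** For some constant $M$, we have $\|\mu\|_n\le M$ and $\mathbb P(\|\hat f\|_n\le M)\to1$.

**(L)** No residual dominates: $\max_i|\hat r_i|/|\hat r|\to_p0$, where $0/0=1$.

**Theorem 2.** *Consider any sequence of problems satisfying (1), (N) and (B).*

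1. *A near-minimizer that does not overfit is asymptotically prespecified. If (L) also holds, then $T\Rightarrow\mathcal N(0,1)$.*
2. *An exact minimizer that is asymptotically prespecified does not overfit.*
3. *Suppose that the penalty is convex, $\hat f$ is an exact minimizer, and (L) holds. Then $T\Rightarrow\mathcal N(0,1)$ if and only if $\hat f$ does not overfit.*

### 3.2 Risk consistency, subset selection and the lasso

Suppose throughout this subsection that $\|\mu\|_n$ is bounded. If a near-minimizer satisfies $\|\hat f-\mu\|_n\to_p0$, then (B), (L) and (4) all hold. The vector $\tilde f-\mu$ is small and independent of $W$, so $\hat\tau=\hat\tau(\mu)+o_P(n^{-1/2})$ and

$$\sqrt n(\hat\tau-\tau)\Rightarrow\mathcal N\Big(0,\frac{\sigma^2}{\pi(1-\pi)}\Big).$$

This is the limit in Theorem 2 of [26], now for arbitrary covariates and nonlinear fits.

Valid inference does not need consistency. Let $P_S$ project onto the intercept and the covariates in $S$, and suppose that $k\log(ep/k)=o(n)$. A union bound, after truncating the errors, gives

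$$\max_{|S|\le k}\big(|P_S\varepsilon|+|P_SA|\big)=o_P(\sqrt n).$$

Hence (B) and (4) hold for the least-squares fit on any data-dependent set of at most $k$ covariates. Subject to (L), the ordinary t-interval is asymptotically valid after best subset selection among these models, with any fixed penalty on model size. No sparsity, signal strength or eigenvalue assumption is involved.

For the lasso with Gaussian errors, the degrees of freedom are at most the expected number of fitted coefficients [25]. The monotonicity step at the end of Section A.4 turns this bound on an expectation into (4). Subject to (B) and (L), the t-interval is therefore asymptotically valid whenever the lasso selects $o(n)$ variables on average.

### 3.3 The role of smooth errors

Some smoothness is needed. Take $\pi=1/2$, $\mu=0$ and uniform errors on $\{-1,1\}$. Allow $f\in\{0,a\}^n$ with $a=n^{-1/4}$ and $\operatorname{pen}(f)=(1-a/2)\sum_if_i$. Every such $f$ supported on $\{i:\varepsilon_i=1\}$ minimizes $Q$, and one of them has $|Z(f)|\approx a\sqrt n/4$. By (2), $|Z(\hat f)|$ is at least as large, although $\hat f$ is risk consistent.

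A small random perturbation removes such ties. If $y$ is any fixed vector and we add independent $\mathcal N(0,\eta^2)$ variables to the outcomes, then (3) holds with $\omega=w(K)/(n\eta)$, where $w(K)$ is the Gaussian width of $K$. When $w(K)=o(n)$, both $\eta$ and $\omega$ can be sent to zero.

### 3.4 Bayesian regression adjustments

Semiparametric Bernstein–von Mises theorems usually require entropy bounds and conditions on the prior beyond consistency [3, 21]. In model (1), consistency is enough.

**Theorem 3.** *Assume (1) and (N). Use the working likelihood $Y\sim\mathcal N(f+tA,\sigma^2\mathrm{Id})$, a flat prior on $t$, and any independent prior $\Pi_n$ on $f$ that depends only on the covariates. Suppose that, for every $\delta>0$, the posterior mass of $\{\|f-\mu\|_n>\delta\}$ tends to zero in probability. Then the total variation distance between the posterior of $t$ and $\mathcal N(\hat\tau(\mu),\sigma^2/|A|^2)$ tends to zero in probability.*

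## 4 Heterogeneous treatment effects

### 4.1 A few effect modifiers

The design remains unrestricted if the effect varies along finitely many known directions, such as prespecified subgroups.

**Proposition 4.** *Suppose that $Y_i=\mu_i+A_i\,h(X_i)\cdot\theta+\varepsilon_i$, with errors that satisfy (N) and are independent of $W$. Suppose that $h$ is uniformly bounded and has fixed dimension $d$, and that the eigenvalues of $n^{-1}\sum_ih(X_i)h(X_i)^\top$ are bounded away from zero. Let $\hat\theta(f)$ be the least-squares estimate given $f$, and define $\mathcal C$ accordingly. If a near-minimizer satisfies $\|\hat f-\mu\|_n\to_p0$, then $\sqrt n(\hat\theta(\hat f)-\hat\theta(\mu))\to_p0$.*

### 4.2 Separate regressions with symmetric designs

We now take the model and estimator of [26]. The features $X_i\in\mathbb R^p$ are i.i.d. with mean $m$ and covariance $\Sigma$, and

$$Y_i=c^{(W_i)}+X_i\cdot\beta^{(W_i)}+\varepsilon_i,$$

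with features, assignments and errors mutually independent. Arm $w$ has $n_w$ units and sample means $\bar X_w,\bar Y_w,\bar\varepsilon_w$; the overall feature mean is $\bar X$. Let $\hat\beta^{(w)}$ minimize, to within $O_P(1)$,

$$\tfrac12\sum_{W_i=w}\big(Y_i-\bar Y_w-(X_i-\bar X_w)\cdot\beta\big)^2+\operatorname{pen}_w(\beta),$$

where $\operatorname{pen}_w:\mathbb R^p\to[0,\infty]$ is any nonrandom function. The estimator and its target, the conditional average treatment effect, are

$$\hat\tau=\bar Y_1-\bar Y_0+(\bar X-\bar X_1)\cdot\hat\beta^{(1)}-(\bar X-\bar X_0)\cdot\hat\beta^{(0)},$$

$$\bar\tau=c^{(1)}-c^{(0)}+\bar X\cdot(\beta^{(1)}-\beta^{(0)}).$$

Writing $\Delta_w=\hat\beta^{(w)}-\beta^{(w)}$, we require risk consistency both out of sample and in sample:

$$\Delta_w^\top\Sigma\Delta_w+\frac1{n_w}\sum_{W_i=w}\big((X_i-m)\cdot\Delta_w\big)^2\to_p0,\qquad w=0,1. \tag{5}$$

**Theorem 5.** *Suppose that $X_i-m$ and $m-X_i$ have the same law, and that the errors are symmetric and satisfy (N). For any sequence of dimensions, feature laws and penalties satisfying (5),*

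$$\hat\tau-\bar\tau=\bar\varepsilon_1-\bar\varepsilon_0+o_P(n^{-1/2}),\qquad\sqrt n(\hat\tau-\bar\tau)\Rightarrow\mathcal N\Big(0,\frac{\sigma^2}{\pi(1-\pi)}\Big).$$

The features may be discrete, dependent across coordinates, or have only two moments. With sub-Gaussian data and a well-conditioned $\Sigma$, a suitably tuned lasso satisfies (5) when $k\log p/n\to0$ [4, 23]. The full sparsity range of [26] therefore holds for such symmetric designs without cross-estimation.

**Proposition 6.** *Let $\nu$ be any bounded, mean-zero law that is not symmetric. Let all feature coordinates be i.i.d. from $\nu$, let $\beta^{(0)}=\beta^{(1)}=0$, and let the errors be standard Gaussian. There are dimensions with $\log p=o(n)$, and penalties allowing at most one nonzero coefficient, for which the exact minimizers satisfy (5) but $\sqrt n\,|\hat\tau-\bar\tau|\to_p\infty$.*

Unlike the Gaussian result of [26], Theorem 5 cannot cover every algorithm applied to centered data. With $p=n$ independent random signs as features, the centered data reveal $\bar X_1$ with high probability. If the true slopes vanish, the rule $\hat\beta^{(1)}=n^{-1/4}\bar X_1/|\bar X_1|$, $\hat\beta^{(0)}=0$ satisfies (5) and has estimation error of order $n^{-1/4}$.

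## 5 Discussion

Wager et al. [26] observed that, with Gaussian data, an analyst can safely search over specifications as long as the arm means are hidden. Theorem 1 gives a different protection, which needs neither Gaussian features nor hidden data. Suppose that effects are constant and errors are smooth, and that the protocol fixes a criterion and a class with $\omega\to0$. The analyst may then examine all the data and report the most favorable specification within a constant of the best criterion value. Asymptotically, this choice has no effect on the estimate.

Our results concern global or nearly global minimizers, so they do not cover stepwise selection or arbitrary local optima. A union bound allows data-driven tuning over a fixed finite list of penalties, but we do not treat cross-validation over an entire path. Two questions remain open. The first is whether part 3 of Theorem 2 holds for nonconvex penalties. The second is what rate of risk convergence suffices for asymmetric independent features when $p$ grows only polynomially.

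## A Proofs

### A.1 Preliminaries

We use two standard facts.

**(F1)** If $F$ is convex and $L$-Lipschitz, and $z$ has independent coordinates in $[-b,b]$, then $\operatorname{Var}F(z)\le4b^2L^2$ [6, Theorem 3.17]. By truncation, if $L=O(\sqrt n)$ and the coordinates are i.i.d. from a fixed square-integrable law, then $F(z)-\mathbb EF(z)=o_P(n)$.

**(F2)** Write $U\preceq U'$ if $\mathbb EF(U)\le\mathbb EF(U')$ for all convex $F$. For real variables with equal means, it suffices to check $F(x)=(x-k)_+$ for all $k$. For vectors with independent coordinates, it suffices to check each coordinate [24].

The next lemma is the main tool. Its first step adapts Garsia's proof [12] of the maximal ergodic theorem. Below, $G$ is an independent standard Gaussian vector, and a subscript on $\mathbb E$ indicates the only variable being averaged.

**Lemma 7.** *Let $\varepsilon,K,M,\omega$ be as in Theorem 1, and let $\Phi:\mathbb R^n\to\mathbb R$ be convex with*

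$$\Phi(x+z)-\Phi(x)\le\max_{f\in K}\langle z,f\rangle\quad\text{for all }x,z. \tag{6}$$

*Put $D(z)=\Phi(y+z)-\Phi(y)-\langle z,\nabla\Phi(y)\rangle\ge0$. Let $s$ be independent of $y$, with independent mean-zero coordinates in $[-b,b]$. There is $c_1=c_1(M,b)$ such that, with $\gamma_0=c_1\omega\log(1/\omega)/\delta^2$ and with probability at least $1-\delta$,*

$$\mathbb E_GD\big(\sqrt{k/n}\,G\big)\le\gamma_0k\quad(k=1,2,\dots),\qquad D(ts)\le\gamma_0(1+nt^2)\quad(t\in\mathbb R). \tag{7}$$

*Proof.* Since $y$ has a density, $\nabla\Phi(y)$ exists almost surely. Let $H_rF(x)=\mathbb EF(x+\sqrt r\,G)$, and define

$$\lambda=\sup_{k\ge1}\frac{H_{k/n}\Phi(y)-\Phi(y)}k=\sup_{k\ge1}\frac{\mathbb E_GD(\sqrt{k/n}\,G)}k.$$

Fix $a>0$ and $N\ge1$, and set

$$V=\max_{0\le k\le N}\big(H_{k/n}\Phi-ak\big).$$

Averages and maxima preserve convexity and (6), so $V$ has both properties. Jensen's inequality gives $H_{1/n}V\ge V$ everywhere. Where $V>\Phi$, the maximum is attained at some $k\ge1$, and hence $H_{1/n}V\ge V+a$. The heat equation and integration by parts now give

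$$a\,\mathbb P\big(V(y)>\Phi(y)\big)\le\mathbb E\big[H_{1/n}V(y)-V(y)\big]=\frac12\int_0^{1/n}\mathbb E\langle\xi,\nabla H_rV(y)\rangle\,dr\le\frac\omega2.$$

The integration by parts is valid because $\nabla H_rV$ is bounded with bounded derivatives for $r>0$. The last inequality uses (6) and (3). Letting $N\to\infty$, we obtain

$$\mathbb P(\lambda>a)\le\omega/(2a). \tag{8}$$

Next, condition on $y$ and put $t_j=2^j/(2b\sqrt n)$ for $j\ge0$. We have $\pm s_i\preceq b\operatorname{sign}(G_i)\preceq2bG_i$, so (F2) gives

$$\mathbb E_sD(\pm t_js)\le4^j\lambda.$$

The map $s\mapsto D(\pm t_js)$ is convex and $2M\sqrt n\,t_j$-Lipschitz. By (F1), its standard deviation is at most $2M\,2^j$.

Let $\Gamma=\sup_{j,\pm}4^{-j}D(\pm t_js)$. Bound the terms with $j<J$ by their sum. Bound the others by $\lambda$ plus the sum of their absolute deviations from their means. This yields

$$\mathbb E_s\Gamma\le(2J+1)\lambda+8M\,2^{-J}.$$

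Take $J=\lceil\log_2(1/\omega)\rceil$. By (8) and Markov's inequality, with probability at least $1-\delta$,

$$\lambda\le\frac\omega\delta,\qquad\Gamma\le\frac2\delta\Big((2J+1)\frac\omega\delta+8M\omega\Big).$$

Finally, $D$ is nondecreasing along rays from the origin. Choosing the smallest $j$ with $t_j\ge|t|$ gives $D(ts)\le\Gamma\max(1,16b^2nt^2)$. ∎

**Lemma 8.** *Assume (N). For each $a>0$, there is $\eta\in(0,1]$ such that $U+\eta U'\preceq U+\varepsilon_1$ whenever $U,U'$ are mean-zero variables in $[-a,a]$ and $U$ is independent of $\varepsilon_1$.*

*Proof.* Since $q$ is positive,

$$c=\min_{|x|\le3a}\big\{\mathbb E(x+\varepsilon_1)_+-x_+\big\}>0.$$

Put $\eta=\min(1,c/a)$. For $|k|\le2a$,

$$\mathbb E(U+\eta U'-k)_+\le\mathbb E(U-k)_++c\le\mathbb E(U+\varepsilon_1-k)_+.$$

For $|k|>2a$, the left side equals $(-k)_+$, and Jensen's inequality gives the same comparison. Now apply (F2). ∎

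In Sections A.2–A.6, we set $s=A/\sqrt{\pi(1-\pi)}$. Then $\mathbb Es_i^2=1$, $v=s/|s|$, and $1/b\le|s_i|\le b$ for a constant $b=b(\pi)$.

### A.2 Proof of Theorem 1

We apply Lemma 7 to

$$\Phi(x)=\max_{f\in K}\big\{\langle x,f\rangle-\tfrac12|f|^2-\operatorname{pen}(f)\big\}.$$

This function is convex whatever the penalty, a fact also used to study degrees of freedom in [14]. It satisfies (6). Every minimizer of $Q$ over $K$ is a subgradient at $y$, so $\tilde f=\nabla\Phi(y)$ almost surely.

Fix $f\in K$ with finite penalty, and write

$$g=Q(f)-Q(\tilde f)\ge0,\qquad\tilde Z=Z(\tilde f),\qquad e=|Z(f)-\tilde Z|=|\langle v,f-\tilde f\rangle|.$$

Using $f$ as a candidate in $\Phi(y+z)$ shows that

$$D(z)\ge\langle z,f-\tilde f\rangle-g. \tag{9}$$

Work on the event (7). After multiplying $c_1$ by $b^2$, we have $D(uv)\le\gamma_0(1+u^2)$ for all $u$. Set $c_0=200c_1$, so that $\gamma_0\le1/8$. Taking $z=uv$ in (9) and optimizing over $u$ gives

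$$e^2\le4\gamma_0(g+\gamma_0).$$

On the other hand, (2) gives

$$g\le\Lambda(f)+\tfrac12\big(Z(f)^2-\tilde Z^2\big)\le\Lambda(f)+\tfrac12\tilde Z^2+e^2.$$

Together, these inequalities imply

$$g\le2\Lambda(f)+\tilde Z^2+\gamma_0,\qquad e^2\le8\gamma_0\big(1+\Lambda(f)+\tilde Z^2\big). \tag{10}$$

Since $D\ge0$, inequality (9) also gives $D(z)\ge\langle z,f-\tilde f\rangle_+-g$. As $\mathbb E(G_1)_+\ge1/3$, the first part of (7) implies

$$\tfrac13\sqrt k\,\|f-\tilde f\|_n\le\gamma_0k+g.$$

With $k=\lceil(g+1)/\gamma_0\rceil$, we get

$$\|f-\tilde f\|_n^2\le53\gamma_0(g+1)\le106\gamma_0\big(1+\Lambda(f)+\tilde Z^2\big).$$

Adding this to (10) proves the theorem. ∎

### A.3 Proof of Theorem 2, part 1

We construct a set $K$ to which Theorem 1 applies. Let $\mathbb B=\{f:\|f\|_n\le M\}$, and define

$$\phi(f)=\tfrac12|f|^2-\langle\mu,f\rangle+\operatorname{pen}(f),\qquad\Psi(z)=\max_{f\in\mathbb B}\{\langle z,f\rangle-\phi(f)\}.$$

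For large $n$, the function $\Psi$ is finite, convex and $M\sqrt n$-Lipschitz. Moreover,

$$\mathcal C(f)=\min_t\big\{\tfrac12|y-ts|^2-\langle\varepsilon-ts,f\rangle+\phi(f)\big\}.$$

For $f=\hat f$, the minimum is attained at $\hat t=\langle s,y-\hat f\rangle/|s|^2$. With probability tending to one, $\hat f\in\mathbb B$ and $|\hat t|\le t_*$ for a constant $t_*$. On this event, near-minimality implies

$$\Psi(\varepsilon-\hat ts)\le\langle\varepsilon-\hat ts,\hat f\rangle-\phi(\hat f)+O_P(1). \tag{11}$$

*Step 1: $\hat t\to_p0$.* Apply Lemma 8 with $U=U'=-ts_i$. Together with (F2), it gives $\eta>0$ such that

$$\mathbb E\Psi(-(1+\eta)ts)\le\mathbb E\Psi(\varepsilon-ts)\quad\text{for all }|t|\le t_*.$$

By (F1), both random variables are within $o_P(n)$ of their means. This holds uniformly over $|t|\le t_*$, because both are $O(n)$-Lipschitz in $t$. Therefore

$$-(1+\eta)\hat t\langle s,\hat f\rangle-\phi(\hat f)\le\Psi(-(1+\eta)\hat ts)\le\Psi(\varepsilon-\hat ts)+o_P(n).$$

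Combining this with (11) and (4) gives $-\eta\hat t\langle s,\hat f\rangle\le o_P(n)$. Now $-\langle s,\hat f\rangle=\hat t|s|^2-\langle s,y\rangle$ and $\langle s,y\rangle=O_P(\sqrt n)$. Hence $\hat t\to_p0$.

*Step 2: the fit lies in a set of small width.* By Step 1, (11), (4) and (F1),

$$\phi(\hat f)\le-\mathbb E\Psi(\varepsilon)+o_P(n).$$

There is thus a sequence $\rho_n\to0$ such that, with probability tending to one, $\hat f$ lies in the nonrandom compact set

$$K=\{f\in\mathbb B:\phi(f)\le\rho_nn-\mathbb E\Psi(\varepsilon)\}.$$

Since $\langle\varepsilon,f\rangle\le\Psi(\varepsilon)+\phi(f)$ on $\mathbb B$, we have $\mathbb E\max_K\langle\varepsilon,f\rangle\le\rho_nn$.

Given $\delta>0$, choose a bounded, mean-zero function $\psi(\varepsilon_i)$ within $\delta$ of $\xi_i$ in $L^2$. Lemma 8 with $U=0$ gives $\eta'\psi(\varepsilon_i)\preceq\varepsilon_i$ for some $\eta'>0$. By (F2) and Cauchy–Schwarz,

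$$\frac1n\mathbb E\max_{f\in K}\langle\xi,f\rangle\le\frac{\rho_n}{\eta'}+M\delta.$$

As $\delta$ is arbitrary, (3) holds with $\omega\to0$.

*Step 3: conclusion.* Let $\tilde f$ minimize $Q$ over $K$, and put $\tilde r=y-\tilde f$. This vector is independent of $s$, so $Z(\tilde f)=O_P(1)$. Theorem 1 then shows that $\hat f$ is asymptotically prespecified.

Since $\hat r=y-\hat f-Z(\hat f)v$, we also have $\|\hat r-\tilde r\|_n\to_p0$. By (4),

$$\|\hat r\|_n^2=\sigma^2+\|\hat f-\mu\|_n^2+o_P(1),$$

so $\|\hat r\|_n$ is bounded away from zero in probability. Condition (L) therefore passes from $\hat r$ to $\tilde r$. The Lindeberg theorem, conditionally on $y$, gives $\langle s,\tilde r\rangle/|\tilde r|\Rightarrow\mathcal N(0,1)$. Since $|s|^2/n\to_p1$, the statistic $T$ has the same limit. ∎

### A.4 Proof of Theorem 2, part 2

We may assume $\|\tilde f\|_n\le M+1$, replacing $\tilde f$ by zero otherwise. Put

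$$S=\frac{\langle s,\xi\rangle}{\sqrt n},\qquad B=\frac{\langle s,\hat f\rangle}{\sqrt n},\qquad\tilde B=\frac{\langle s,\tilde f\rangle}{\sqrt n}.$$

By hypothesis, $B-\tilde B\to_p0$. Independence of $s$ and $\varepsilon$ gives $\mathbb ES^2=I$ and $\mathbb E\tilde B^4=O(1)$.

Given $W$, the criterion $\mathcal C$ is unchanged when $\varepsilon$ is shifted along $s$, and hence so is $B$. The derivative of the error density in direction $s$ integrates to zero along almost every line in that direction. It follows that

$$\mathbb E[S\,\chi_L(B)]=0,$$

where $\chi_L$ clips its argument to $[-L,L]$. This identity takes the place of the Gaussian independence used in [26].

Replacing $\chi_L(B)$ by $\chi_L(\tilde B)$ changes the expectation by $o(1)$. Removing the clipping then changes it by $O(1/L)$. Hence

$$\frac1n\mathbb E\langle\xi,\tilde f\rangle=\mathbb E[S\tilde B]\to0. \tag{12}$$

It remains to replace $\xi$ by $\varepsilon$. Let $f^\circ$ minimize $\mathcal C$ over $\mathbb B$, with $f^\circ=\hat f$ whenever $\hat f\in\mathbb B$. Put $F=f^\circ+Z(f^\circ)v$. Then $F$ is the projection of $f^\circ$ orthogonal to $v$, plus $\langle v,y\rangle v$. The projection is bounded in $\|\cdot\|_n$ and is within $o_P(1)$ of $\tilde f$, while $\mathbb E\langle v,y\rangle^2=O(1)$. Thus $\mathbb E\|F-\tilde f\|_n^2\to0$, and (12) gives $\mathbb E\langle\xi,F\rangle=o(n)$.

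For fixed $W$, the vector $F$ is a penalized least-squares fit to $y$. Adding the optimality inequalities at two inputs gives

$$\langle\varepsilon-\varepsilon',F(\varepsilon)-F(\varepsilon')\rangle\ge0. \tag{13}$$

In particular, $F_i$ is nondecreasing in $\varepsilon_i$.

Choose a bounded, compactly supported $\psi$ with $\mathbb E\psi(\varepsilon_1)=0$ and $\mathbb E(\psi(\varepsilon_1)-\varepsilon_1)^2\le\delta^2$. The function $z\mapsto\mathbb E[\psi(\varepsilon_1)1\{\varepsilon_1>z\}]$ is bounded and compactly supported. Since $q$ is continuous and positive, there is $C_\psi$ such that

$$\big|\mathbb E[\psi(\varepsilon_1)1\{\varepsilon_1>z\}]\big|\le C_\psi\,q(z)=C_\psi\,\mathbb E[\xi_11\{\varepsilon_1>z\}]\quad\text{for all }z.$$

Integrating against $dg(z)$ shows that

$$|\mathbb E[\psi(\varepsilon_1)g(\varepsilon_1)]|\le C_\psi\,\mathbb E[\xi_1g(\varepsilon_1)]$$

for bounded nondecreasing $g$. Truncation extends this to square-integrable nondecreasing $g$. We apply it to each $F_i$, conditionally on $W$ and the other errors, and obtain

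$$|\mathbb E\langle\varepsilon,F\rangle|\le C_\psi\,\mathbb E\langle\xi,F\rangle+O(\delta n).$$

Thus $\mathbb E\langle\varepsilon,F\rangle=o(n)$.

Finally, (13) gives $\langle\varepsilon,F(\varepsilon)-F(0)\rangle\ge0$, while $\mathbb E|\langle\varepsilon,F(0)\rangle|=O(\sqrt n)$. Markov's inequality yields $\langle\varepsilon,F\rangle=o_P(n)$. Since $\|F-\hat f\|_n\to_p0$, this is (4). ∎

### A.5 Proof of Theorem 2, part 3

Sufficiency is part 1. For necessity, suppose that $T\Rightarrow\mathcal N(0,1)$. Let $\operatorname{prox}$ be the proximal map of the penalty, and put $u=Z(\hat f)$. Then $\hat f=\operatorname{prox}(y-uv)$. Define $\tilde f=\operatorname{prox}(y)$ and $\tilde r=y-\tilde f$. Firm nonexpansiveness of the proximal map gives

$$|\hat f-\tilde f|\le|u|,\qquad|\hat r-\tilde r|\le|u|,\qquad Z(\tilde f)\text{ lies between }0\text{ and }u.$$

Since $u=T\|\hat r\|_n$, we have $|\hat r-\tilde r|/|\hat r|\to_p0$. Thus (L) passes to $\tilde r$, and the conditional Lindeberg theorem gives

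$$\tilde T=Z(\tilde f)/\|\hat r\|_n\Rightarrow\mathcal N(0,1).$$

The variable $\arctan|T|-\arctan|\tilde T|$ is nonnegative, and its mean tends to zero. Since $T$ is tight and $\tilde T$ lies between $0$ and $T$, it follows that $T-\tilde T\to_p0$.

By (B), $\|\hat r\|_n=O_P(1)$. Therefore $Z(\hat f)-Z(\tilde f)\to_p0$ and $\|\hat f-\tilde f\|_n\to_p0$. The fit is asymptotically prespecified, and part 2 applies. ∎

### A.6 Proof of Theorem 3

Rescale so that $\sigma=1$. Choose $\delta_n\to0$ such that the posterior mass of $K=\{\|f-\mu\|_n\le\delta_n\}$ tends to one in probability. It suffices to study the posterior conditioned on $K$.

This set satisfies (3) with $\omega=\delta_n\sqrt I$. The function

$$\Phi(x)=\log\int_K\exp\big(\langle x,f\rangle-\tfrac12|f|^2\big)\,\Pi_n(df)$$

is convex and satisfies (6). The conditioned posterior density of $u=|A|(t-\tau)$ is proportional to

$$\exp\big(u\tilde Z-\tfrac12u^2+D(-uv)\big),\qquad\tilde Z=\langle v,y-\nabla\Phi(y)\rangle.$$

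The vector $\nabla\Phi(y)$ lies in $K$ and is independent of $W$. Hence $\tilde Z=Z(\mu)+o_P(1)=O_P(1)$. Lemma 7 gives $0\le D(-uv)\le o_P(1)(1+u^2)$ uniformly in $u$. Dominated convergence completes the proof. ∎

### A.7 Proof of Proposition 4

Take $K=\{\|f-\mu\|_n\le\delta_n\}$, with $\delta_n\to0$ so slowly that $\mathbb P(\hat f\in K)\to1$. Define $\Phi$ and $\tilde f$ as in Section A.2.

Let $R$ be the $n\times d$ matrix with rows $A_ih(X_i)$. Write $R_l$ for its columns and $P_R$ for the projection onto their span. The eigenvalues of $R^\top R/n$ are bounded away from zero with probability tending to one. Applying Lemma 7 to each column and using convexity gives, uniformly over $a\in\mathbb R^d$,

$$D(Ra)\le\frac1d\sum_{l=1}^dD(d\,a_lR_l)\le o_P(1)\big(1+|Ra|^2\big).$$

Now $\mathcal C=Q-|Z|^2/2$ with $Z(f)=P_R(y-f)$. Independence gives $|Z(\tilde f)|=O_P(1)$ and $|P_R(\tilde f-\mu)|\to_p0$. The derivation of (10), with $z$ parallel to $P_R(\hat f-\tilde f)$, gives $|P_R(\hat f-\tilde f)|\to_p0$. Therefore

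$$\big|R(\hat\theta(\hat f)-\hat\theta(\mu))\big|=|P_R(\hat f-\mu)|\to_p0. \qquad∎$$

### A.8 Proof of Theorem 5

As in [26], we start from

$$\hat\tau-\bar\tau=\bar\varepsilon_1-\bar\varepsilon_0-(\bar X_1-\bar X_0)\cdot\Big(\frac{n_0}n\Delta_1+\frac{n_1}n\Delta_0\Big). \tag{14}$$

Condition on $W$. It suffices to show that $\sqrt n\,(\bar X_{w'}-m)\cdot\Delta_w\to_p0$ for all $w,w'$. For $w'\ne w$, this follows from the first term in (5) and Chebyshev's inequality, because the fit in arm $w$ uses only that arm's data.

For $w'=w$, draw independent random signs $s_i$ for the units in arm $w$, and put

$$X_i'=s_i(X_i-m),\qquad\varepsilon_i'=s_i\varepsilon_i.$$

By symmetry, $s$, $X'$ and $\varepsilon'$ are mutually independent, and $\varepsilon'$ satisfies (N). Multiplying the $i$th residual by $s_i$ leaves its square unchanged. The criterion in arm $w$, evaluated at $\beta^{(w)}+\Delta$, is therefore

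$$\min_t\tfrac12|\varepsilon'-ts-X'\Delta|^2+\operatorname{pen}_w(\beta^{(w)}+\Delta).$$

Given $X'$, this is the criterion of Section 2 with sample size $n_w$, $\pi=1/2$ and $y=\varepsilon'$. The signs play the role of assignments, and the penalty is

$$\operatorname{pen}(f)=\inf\{\operatorname{pen}_w(\beta^{(w)}+\Delta):X'\Delta=f\}.$$

By (5), there is $\delta_n\to0$ such that the near-minimizer $\hat f=X'\Delta_w$ lies in $K=\{|f|\le\delta_n\sqrt{n_w}\}$ with probability tending to one. Apply Theorem 1 conditionally on $X'$, with $\omega=\delta_n\sqrt I$; its constants do not depend on $X'$. We obtain $\langle v,\hat f-\tilde f\rangle\to_p0$, where $v=s/\sqrt{n_w}$. Independence gives $\mathbb E\langle v,\tilde f\rangle^2\le\delta_n^2$. Hence

$$\sqrt{n_w}\,(\bar X_w-m)\cdot\Delta_w=\langle v,\hat f\rangle\to_p0.$$

The central limit theorem for $\bar\varepsilon_1-\bar\varepsilon_0$ finishes the proof. ∎

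### A.9 Proof of Proposition 6

Choose penalties that force $\hat\beta^{(0)}=0$ and restrict $\hat\beta^{(1)}$ to $n^{-1/3}$ times a coordinate vector. Since the features are bounded, (5) holds. Write $N=n_1$. The selected coordinate $\hat j$ maximizes

$$U_j=\frac1N\sum_{W_i=1}\varepsilon_iX_{ij}$$

up to an error that is $o_P(1)$ uniformly in $j$.

Let $\kappa$ be the cumulant generating function of $\nu$; all its derivatives are bounded. Put $L(\theta,\rho)=\mathbb E\,\kappa(\theta\varepsilon_1+\rho)$. For $\theta>0$, define

$$u_\theta=\partial_\theta L(\theta,0)>0,\qquad m_\theta=\partial_\rho L(\theta,0),\qquad c_\theta=\theta u_\theta-L(\theta,0)>0.$$

Bounded laws are determined by their moments, so $\nu$ has a first nonzero odd cumulant $\kappa_{2l+1}$, with $l\ge1$. Taylor's theorem gives

$$m_\theta=\kappa_{2l+1}\frac{\mathbb E\varepsilon_1^{2l}}{(2l)!}\,\theta^{2l}+O(\theta^{2l+1}).$$

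Thus $m_\theta\ne0$ for all small $\theta>0$. Fix such a $\theta$, and take $p=\lceil e^{c_\theta\pi n}\rceil$.

Condition on $W$ and the errors. The feature columns are then i.i.d. By the law of large numbers, $N^{-1}$ times the cumulant generating function of $N(U_j,\bar X_{1,j})$ converges to $L$, where $\bar X_{1,j}$ is the treated mean of feature $j$.

For $\eta\in(0,u_\theta)$, the Gärtner–Ellis lower bound shows that $\{U_j>u_\theta-\eta/2\}$ has probability at least $e^{-c'N}$ for some $c'<c_\theta$ and all large $N$. With probability tending to one, some column satisfies this event, and so $U_{\hat j}\ge u_\theta-\eta$.

For $\rho>0$, Chernoff's inequality bounds the probability that $U_j\ge u_\theta-\eta$ and $|\bar X_{1,j}-m_\theta|\ge|m_\theta|/2$ by

$$2\exp\Big(N\big[-c_\theta+\theta\eta-\tfrac12\rho|m_\theta|+O(\rho^2)+o(1)\big]\Big).$$

Choose $\rho$ small, and then $\eta$ small. A union bound over the $p$ columns shows that $|\bar X_{1,\hat j}|\ge|m_\theta|/2$ with probability tending to one.

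By a diagonal argument, this remains true along a sequence $\theta_n\to0$ that decreases so slowly that $n^{1/6}|m_{\theta_n}|\to\infty$. Since $c_{\theta_n}\to0$, we have $\log p=o(n)$. The control mean satisfies $\bar X_{0,\hat j}=O_P(n^{-1/2})$ by independence. Equation (14) now gives $\sqrt n\,|\hat\tau-\bar\tau|\to_p\infty$. ∎
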